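# Classifying the Complexity of Why-Provenance over Annotated Databases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recognizing why-provenance is NP-complete for some recursive Datalog queries, but it is not known for which ones. We give a query-by-query classification for *annotated* databases, where each fact carries a set of provenance tokens and different facts may share tokens. It covers nested frontier-guarded Datalog, which contains monadic Datalog, frontier-guarded Datalog and regular queries. Assuming FPT ≠ W[2], such a query has polynomial data complexity exactly when it has *bounded rank*, a property of the repeatable parts of its proofs. Unconditionally, it has bounded rank exactly when its answers have polynomially many maximal explanations. When the recursion is linear and guarded, we obtain a decidable dichotomy between PTIME and NP-complete. For unambiguous proof trees we prove a second decidable dichotomy, for guarded linear recursion and for all guarded queries. Our hardness results need shared tokens, and do not classify the case where each fact is its own token.

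## 1 Introduction

Why-provenance explains a query answer by listing the sets of facts that its proofs use [BKT01]. Calautti, Livshits, Pieris and Schneider [CLPS24a] studied the problem of recognizing such a set for a fixed Datalog query. They showed that it is always in NP, that it is NP-hard for some linear query, and that it is in $\mathrm{AC}_0$ for non-recursive queries. They proved the same bounds for unambiguous proof trees, and asked for a dichotomy that classifies each individual query.

Later work considered minimal explanations and multiplicities [CLPS24b], and diverse sets of explanations [CMP26]. Its lower bounds again concern particular queries. Query-by-query classifications exist for neighboring problems, such as simple paths and trails matching a regular expression [BBG13, MNP19], and provenance circuits for regular path queries [FKR25]. We know of no published classification for recognizing the explanations of recursive queries.

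We work in the setting of provenance semirings [GKT07, BBPT22], where the input facts come with annotations. A fact may have been extracted from certain documents, or computed by a view from certain base tuples. An explanation should then name those documents or tuples, and one of them may stand behind many facts.

***Main Research Question:*** *Which Datalog queries have tractable why-provenance over annotated databases?*

**Our Contribution.** If a fact can be derived from itself, then a proof that contains it can also collect everything on such circular derivations. We call this collection the *unit* of the fact. A query has *bounded rank* if the facts used by any proof are covered by boundedly many units, all taken from one proof. We show the following.

- Every Datalog query of bounded rank is tractable, and its explanations can be enumerated with polynomial delay. A nested frontier-guarded query of unbounded rank is not tractable unless FPT = W[2] (Theorem 5).
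- For queries with guarded linear recursion, unbounded rank implies NP-completeness, and bounded rank is decidable (Theorem 12).
- For unambiguous proof trees, a query that is guarded or has guarded linear recursion is tractable if its unambiguous proofs use boundedly many facts. Otherwise it is NP-complete. This criterion is also decidable (Theorem 13).

The difficulty is that hardness is not inherited from a part of a program. Adding one rule can turn an NP-complete query into a tractable one, so a reduction must control all proofs of an arbitrary program. We take a database of high rank and replicate many of its parts. A proof that visits many copies of a fact must have that fact in a unit. If this happened in almost all parts, the rank would be low. In the remaining parts the proof is forced to choose, and these choices encode Set Cover.

The question of [CLPS24a] concerns the special case where each fact is its own token. Our algorithms and our bounds on the number of maximal explanations apply to that case. Our hardness results do not, so we do not settle the question in its original form.

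Several ideas come from earlier work. Collecting what can be pumped at a nonterminal is used for subword closures of context-free languages [Cou91]. Deciding properties of Datalog programs by automata on their unfoldings goes back to [CGKV88]. Characterizing polynomial time under a parameterized assumption follows [Gro07].

## 2 Preliminaries

**Datalog and Proof Trees.** We use the conventions of [CLPS24a]. Rules are constant-free, bodies are non-empty, and every head variable occurs in the body. A query is a pair $Q=(\Sigma,R)$, and databases contain only extensional facts. A *rule instance* is obtained by replacing the variables of a rule with constants. Throughout, $\omega\ge1$ bounds the arities and the number of variables per rule of $\Sigma$, and $\beta\ge2$ bounds the number of body atoms.

A *proof tree* of a fact $\alpha$ w.r.t. a database $D$ is a finite rooted tree labeled with facts. Its root is labeled $\alpha$, its leaves are labeled with facts of $D$, and each internal node forms a rule instance with its children. A fact is *derivable* if it has a proof tree. The set of leaf labels of $T$ is $\mathsf{support}(T)$. The tree is *unambiguous* if nodes with equal labels have isomorphic subtrees.

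A *proof over* $(D,\bar t)$ is a proof tree of $R(\bar t)$ w.r.t. $D$. The supports of these proofs are the *supports of* $(D,\bar t)$; they form the family $\mathsf{why}(\bar t,D,Q)$. A homomorphism between databases, applied to all labels, maps proof trees to proof trees.

**Guarded Fragments.** A *component* is a strongly connected component of the predicate graph, restricted to the intensional predicates. A rule is *recursive* if its body has a predicate from the component of its head.

**Definition 1 (Guarded Fragments).** Suppose that each component $K$ is given a number $p_K\ge0$ such that, in every rule with head in $K$, all atoms over $K$ have the same first $p_K$ arguments. These are the *parameters* of the rule. A set of variables is *guarded* in the rule if, after removing the parameters, one of the following holds:

- It has at most one element.
- It lies in one body atom whose predicate is extensional, belongs to $K$, or belongs to a component $K'$ with $p_{K'}=0$.

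A query is *nested frontier-guarded* if the numbers $p_K$ can be chosen so that the head variables of each rule are guarded. It has *guarded linear recursion* if, in addition, each recursive rule has exactly one intensional body atom and the set of all its variables is guarded. We write $\mathsf{NFG}$ and $\mathsf{GLR}$ for these classes. Finally, a query is *guarded* if each rule has a body atom containing all its variables. ∎

The class $\mathsf{NFG}$ is modeled on the nested guarded queries of [BKR15]. It contains all monadic and frontier-guarded queries, and the usual translations of regular queries [RRV17]. The class $\mathsf{GLR}$ contains all non-recursive queries, all linear guarded queries, and the usual translations of unions of conjunctive two-way regular path queries.

**Monadic Second-Order Logic.** We view a database as a structure whose elements are its constants and its facts, with relations giving the predicate and the arguments of each fact. The treewidth of a database is that of the graph in which two constants are adjacent if they occur in a common fact. We use three standard properties of monadic second-order logic (MSO).

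- **(M1)** For each formula $\varphi(\bar x,y)$ and each $b$, there is a bound $r$ such that the following holds. Let a structure be the union of substructures $\mathfrak A$ and $\mathfrak B$ that share at most $b$ elements. Then the sets $\{a\in\mathfrak A\mid\varphi(\bar c,a)\}$, for $\bar c$ in $\mathfrak B$, take at most $r$ values. This follows from the Feferman–Vaught theorem [Mak04].
- **(M2)** An MSO property of the output of an MSO transduction, which may make a fixed number of copies of its input, is effectively an MSO property of the input [CE12].
- **(M3)** Given a sentence over structures with a distinguished set $\Gamma$, and a number $w$, one can decide whether its models of treewidth below $w$ have arbitrarily large $\Gamma$. If they do, then a model with $|\Gamma|\ge q$ can be built in time polynomial in $q$. Indeed, the tree encodings of these models form an effectively regular language [CE12]. The size of $\Gamma$ is unbounded iff some accepting run has a repeatable context that introduces an element of $\Gamma$.

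## 3 Why-Provenance over Annotated Databases

**Definition 2 (Annotated Why-Provenance).** An *annotation* of $D$ is a function $\nu$ that assigns a finite set of *tokens* to each fact. For $S\subseteq D$, let $\nu(S)=\bigcup_{f\in S}\nu(f)$. We define
$$\mathsf{why}(\bar t,D,\nu,Q)=\{\nu(S)\mid S\in\mathsf{why}(\bar t,D,Q)\}.\qquad∎$$

For each query $Q$, we study the following problem.

> **PROBLEM:** $\mathsf{Annotated\text{-}Why}[Q]$
> **INPUT:** A database $D$, an annotation $\nu$, a tuple $\bar t$, and a set $Y$ of tokens.
> **QUESTION:** Does $Y\in\mathsf{why}(\bar t,D,\nu,Q)$?

The problem of [CLPS24a] is the case $\nu(f)=\{f\}$. Their NP upper bound extends to our problem by first guessing $S$. In terms of ordinary why-provenance, we ask for a support that avoids certain facts and meets each of several given groups of facts.

**Example 1.** Let $Q_1$ be undirected reachability, with answer predicate $A$:
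$$A(x)\text{ :- }S(x),\qquad A(y)\text{ :- }A(x),E(x,y),\qquad A(x)\text{ :- }A(y),E(x,y).$$
Let $Q_2$ be directed reachability, obtained by dropping the last rule. We will see that the problem is in PTIME for $Q_1$ and NP-complete for $Q_2$. With $\nu(f)=\{f\}$, however, $Q_2$ is tractable: whether given edges lie on one walk can be decided by pairwise reachability tests. ∎

The semiring framework also allows a fact to have several alternative token sets. This is equivalent to our problem for the query obtained by giving each extensional atom a fresh variable that names the alternative. That operation preserves $\mathsf{NFG}$, so Theorem 5 below, applied to the modified query, covers this case as well.

## 4 Data Complexity of Annotated Why-Provenance

### 4.1 The Classification

Let $u$ be a derivable intensional fact. A *loop at* $u$ is defined like a proof tree of $u$, except that exactly one leaf, other than the root, is labeled $u$.

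**Definition 3 (Unit and Rank).** For a derivable intensional fact $u$, let $\mathsf{unit}_D(u)$ be the set of facts of $D$ that occur in loops at $u$. For $u\in D$, let $\mathsf{unit}_D(u)=\{u\}$.

A set $N$ of facts is *compatible* if some proof over $(D,\bar t)$ has all of $N$ among its labels. It *covers* every subset of $\mathsf{cover}(N)=\bigcup_{u\in N}\mathsf{unit}_D(u)$. The *rank* of a support $S$ of $(D,\bar t)$ is the least size of a compatible set that covers $S$. The query has *bounded rank* if one constant bounds these ranks for all $D$, $\bar t$ and $S$. ∎

The rank is at most $|S|$, since $S$ is compatible and covers itself. The proof that witnesses compatibility may differ from the proof that produced $S$.

**Example 2.** Every support of $Q_1$ has rank at most two. The answer fact covers all the edges used, because they can be traversed back and forth, and only the $S$-fact remains. For $Q_2$ there are no loops over a directed path, so the rank is unbounded. ∎

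**Lemma 4.** *If $N$ is compatible, then $\mathsf{cover}(N)$ is contained in a support. If $h:D\to D'$ is a homomorphism, then $h(\mathsf{unit}_D(u))\subseteq\mathsf{unit}_{D'}(h(u))$.*

*Proof.* Inserting a loop at a node keeps all previous labels, so we can insert one loop for each required fact. For the second claim, the image of a loop is a loop. ∎

Our main result follows. Maximality refers to set inclusion.

**Theorem 5.** *Let $Q$ be a Datalog query.*

1. *If $Q$ has bounded rank, then $\mathsf{Annotated\text{-}Why}[Q]$ is in PTIME, and $\mathsf{why}(\bar t,D,\nu,Q)$ can be enumerated with polynomial delay. Moreover, the number of maximal supports is polynomial in $|D|$.*
2. *If $Q\in\mathsf{NFG}$ has unbounded rank, then $\mathsf{Annotated\text{-}Why}[Q]$ is not in PTIME unless FPT = W[2]. Moreover, no polynomial in $|D|$ bounds the number of maximal supports.*

### 4.2 Queries of Bounded Rank

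We prove item (1). Write $v\to v'$ if some rule instance with head $v$ has a derivable body that contains $v'$. Considering the lowest common ancestor of two leaves of a loop gives the following, for intensional $u$:

> $(\dagger)$ $f\in\mathsf{unit}_D(u)$ iff some rule instance with a derivable body has a head $v$, and facts $v_1,v_2$ at different body positions, such that $u\to^*v$, $v_1\to^*u$ and $v_2\to^*f$.

Hence units are computable in polynomial time. Compatibility of a set $N$ of bounded size is also decidable in polynomial time. We compute, as a least fixpoint, all pairs $(v,N')$ with $N'\subseteq N$ such that some proof tree of $v$ has all of $N'$ among its labels.

Let $c$ bound the rank. Given token sets $Y_1\subseteq Y_2$, delete all facts $f$ with $\nu(f)\not\subseteq Y_2$. By Lemma 4, an explanation $Y$ with $Y_1\subseteq Y\subseteq Y_2$ exists iff the remaining database has a compatible set $N$ with $|N|\le c$ and $Y_1\subseteq\nu(\mathsf{cover}(N))$. There are polynomially many sets $N$ to try.

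Taking $Y_1=Y_2$ solves the decision problem. Branching on the tokens one at a time, and pruning with this test, gives polynomial delay. Finally, Lemma 4 shows that every maximal support equals $\mathsf{cover}(N)$ for some $N$ with $|N|\le c$.

### 4.3 Queries of Unbounded Rank

**Replication.** A *region* of $(D,\bar t)$ is a set $C$ of constants of $D$ that avoids $\bar t$. Let $D[C]$ be the set of facts that mention a constant of $C$. The *boundary* of $C$ consists of the other constants of $D[C]$. The region is *narrow* if its boundary has at most $3\omega$ elements. Regions are *separated* if they are disjoint and no fact mentions two of them.

Given separated regions, let $D^m$ be the union of $m$ copies of $D$, where the $j$-th copy renames each constant $a$ of a region to $(a,j)$. We call $C\times\{j\}$ the $j$-th *branch* of $C$. Let $\pi:D^m\to D$ be the projection. A proof over $(D^m,\bar t)$ is *full* if $\pi$ maps its support onto $D$.

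Since the regions are separated, their branches can be renamed independently. Any choice of one map $[m]\to[m']$ per region induces a homomorphism $D^m\to D^{m'}$ that commutes with the projections. Permutations induce automorphisms.

**Definition 6 (Selector).** A *$q$-selector* consists of a pair $(G,\bar t)$, separated regions, and facts $g_1,\dots,g_q\in G$ that mention pairwise different regions, such that:

1. $G$ is a support of $(G,\bar t)$.
2. For every $m$, every full proof over $(G^m,\bar t)$ uses exactly one copy of each $g_i$. ∎

**Lemma 7.** *Given a $q$-selector and sets $S_1,\dots,S_m\subseteq U$, one can construct in polynomial time an instance of $\mathsf{Annotated\text{-}Why}[Q]$ that is positive iff at most $q$ of these sets have union $U$. Moreover, $(G^m,\bar t)$ has at least $m^q$ maximal supports.*

*Proof.* Take the database $G^m$, and let $Y$ be the disjoint union of $G$ and $U$. Give each fact $f$ the token $\pi(f)$. Give the $j$-th copy of each $g_i$ the additional tokens $S_j$.

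A proof with token set $Y$ is full. It therefore uses one copy $j_i$ of each $g_i$, and $S_{j_1}\cup\dots\cup S_{j_q}=U$. Conversely, each tuple $(j_1,\dots,j_q)$ is realized by a full proof: take a proof with support $G$, and send the region of $g_i$ to its branch $j_i$. A support containing the resulting one is again that of a full proof, so it determines the same tuple. This gives $m^q$ different maximal supports. ∎

The key result is that selectors always exist.

**Proposition 8.** *If $Q\in\mathsf{NFG}$ has unbounded rank, then a $q$-selector of treewidth below $5\omega$ can be computed from $q$.*

Item (2) of Theorem 5 follows. Set Cover parameterized by $q$ is W[2]-hard [DF99], and a polynomial algorithm for our problem would make it fixed-parameter tractable. Also, for each fixed $q$, we get $m^q$ maximal supports over databases of size $O(m)$.

The proof of Proposition 8 has four steps. The three lemmas below are proved in Appendix A.

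• The ***first step*** limits what units from outside a narrow region can cover inside it. This is the only step that uses guardedness.

**Lemma 9.** *For $Q\in\mathsf{NFG}$ there is a number $\rho$ such that, for every narrow region $C$ of a database $D$, the sets $\mathsf{unit}_D(u)\cap D[C]$ take at most $\rho$ values as $u$ ranges over the derivable facts that do not mention $C$.*

• The ***second step*** shows that facts used in many branches are covered by few units.

**Lemma 10.** *Let $Q\in\mathsf{NFG}$. From $(E,\bar t)$ and separated narrow regions, one can compute a number $M$ with the following property. For every $m$, every proof $T$ over $(E^m,\bar t)$, and every region $C$, there are at most $(\omega+1)\rho$ labels of $\pi(T)$ that cover all facts of $E[C]$ of which $T$ uses at least $M$ copies.*

A fact of $E[C]$ is *light* for $T$ if $T$ uses fewer than $M$ copies of it.

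• The ***third step*** turns high rank into many regions with light facts.

**Lemma 11.** *Let $Q\in\mathsf{NFG}$ have unbounded rank. From $q$ one can compute $(E,\bar t)$ and separated narrow regions such that:*

1. *$E$ is a support of $(E,\bar t)$, and every $E^m$ has treewidth below $5\omega$.*
2. *For every $m$ and every full proof over $(E^m,\bar t)$, at least $q$ regions are mentioned by light facts.*

• The ***fourth step*** is an extremal choice, which completes the proof.

*Proof of Proposition 8.* Take $E$ from Lemma 11 and its number $M$ from Lemma 10. For a full proof $T$ over some $E^m$ and a fact $f\in E$, let $n_T(f)$ be the number of copies of $f$ that $T$ uses. The *score* of $T$ is
$$\sum_{f\in E}\min\{M,n_T(f)\}.$$
The maximum score over all $m$ is attained for $m_0=M|E|$. Indeed, the copies that witness a score lie in at most $m_0$ branches of each region. Map those branches injectively into $[m_0]$ and the others arbitrarily. The image is a full proof with no smaller score. We can therefore compute a full proof $T^*$ over $E^{m_0}$ of maximum score.

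Let $G=\mathsf{support}(T^*)$. Choose facts $f_1,\dots,f_q$ that are light for $T^*$ and mention different regions, and choose a copy $g_i\in G$ of each. As regions of $G$, take the $q$ branches mentioned by the $g_i$, restricted to the constants of $G$.

The database $G^m$ embeds into $E^{m_0+m-1}$ by sending the additional copies to new branches. A full proof $T$ over $G^m$ then satisfies $n_T(f)\ge n_{T^*}(f)$ for all $f\in E$. If it used two copies of $g_i$, we would have $n_T(f_i)>n_{T^*}(f_i)$. Since $n_{T^*}(f_i)<M$, its score would exceed the maximum. Hence we have a $q$-selector. ∎

### 4.4 Guarded Linear Recursion

Proposition 8 gives no useful bound on the size of a selector. For guarded linear recursion we can build selectors in polynomial time.

**Theorem 12.** *Let $Q\in\mathsf{GLR}$. Then $\mathsf{Annotated\text{-}Why}[Q]$ is in PTIME if $Q$ has bounded rank. Otherwise it is NP-complete, even with at most four tokens per fact. Given $Q$, it is decidable which case holds.*

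*Proof.* Appendix A.4 shows that "$S$ is contained in a support of $(D,\bar t)$" is effectively MSO-definable for $Q\in\mathsf{GLR}$. We deduce that being a selector is MSO-definable.

Represent a selector by $(G,\bar t,C,\Gamma)$, where $C$ is the union of its regions and $\Gamma=\{g_1,\dots,g_q\}$. The database $G^m$ depends only on $C$. We may thus take as regions the connected components of the graph induced on $C$, which are MSO-definable.

Condition (1) of Definition 6 says that $G$ is contained in a support of $(G,\bar t)$. Condition (2) needs checking only for $m=2$. If a full proof uses copies $j\ne j'$ of $g_i$, then sending $j$ to 1 and all other indices to 2 gives a violation over $G^2$. So condition (2) says that no subset of a support of $(G^2,\bar t)$ both projects onto $G$ and contains two copies of a member of $\Gamma$. This is MSO-definable by (M2).

If the rank is unbounded, Proposition 8 gives models of treewidth below $5\omega$ with arbitrarily large $\Gamma$. If it is bounded, Lemma 7 and Theorem 5(1) exclude arbitrarily large $\Gamma$. By (M3), we can decide which holds, and in the first case build a $q$-selector in time polynomial in $q$. Lemma 7 then gives a polynomial-time reduction from Exact Cover by 3-Sets [GJ79]. ∎

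## 5 Unambiguous Proof Trees

The tractable recursive queries of Section 4 owe their tractability to loops, which unambiguous proof trees exclude. Call the support of an unambiguous proof an *unambiguous support*, and define $\mathsf{Annotated\text{-}Why}_{\mathsf{UN}}[Q]$ using only these supports.

**Theorem 13.** *Let $Q$ be guarded or belong to $\mathsf{GLR}$. Then $\mathsf{Annotated\text{-}Why}_{\mathsf{UN}}[Q]$ is in PTIME if one constant bounds the size of all unambiguous supports of $Q$. Otherwise it is NP-complete. Given $Q$, it is decidable which case holds.*

If the size is bounded by $c$, we try all subsets of $D$ with at most $c$ facts. Whether such a subset is an unambiguous support depends only on the subset and on $\bar t$. Membership in NP follows from [CLPS24a] by guessing the support. For hardness, Appendix B constructs selectors for unambiguous proofs in which each region is a single constant.

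The two kinds of proof trees have the same worst-case data complexity [CLPS24a], but over annotated databases they differ on individual queries. The query $Q_1$ of Example 1 is in PTIME for arbitrary proof trees. It is NP-complete for unambiguous ones, since every simple path gives an unambiguous support.

## 6 Conclusions

Over annotated databases, and assuming FPT ≠ W[2], bounded rank is the only source of tractability for the why-provenance of nested frontier-guarded queries. For guarded linear recursion, it separates PTIME from NP-complete and is decidable.

Two questions remain for the whole class $\mathsf{NFG}$: whether bounded rank is decidable, and whether unbounded rank always implies NP-hardness. The proof of Theorem 12 does not extend directly. In general, deciding whether a set is contained in a support can require comparing two unbounded counts, which MSO cannot do.

## A Data Complexity of Annotated Why-Provenance

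### A.1 Proof of Lemma 9

Fix a component $K$ and a tuple $\bar z$ of $p_K$ constants. Call a fact $P(\bar z,\bar y)$ with $P\in K$ *local* if the constants of $\bar y$ outside $\bar z$ occur together in one database fact. By induction on proof trees and Definition 1, every derivable intensional fact is local.

Given $\bar z$, a local fact is named by a database fact and one of finitely many patterns, which specifies the predicate and where each argument comes from. A set of local facts is thus represented by a fixed-length tuple of sets of database facts. Whether two names denote the same fact is first-order definable.

Derivability is now MSO-definable by induction on the components. For fixed $\bar z$, the derivable facts over $K$ form the least set of local facts closed under the rules with head in $K$. Atoms of lower components are evaluated by the formulas already obtained.

Consequently, $\to$ is MSO-definable, and so is $\to^*$. Indeed, a path passes through boundedly many components, and within each one it stays among the local facts with fixed parameters. By $(\dagger)$, each intensional predicate $P$ has an MSO formula $\varphi_P(\bar x,y)$ expressing $y\in\mathsf{unit}_D(P(\bar x))$.

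Let $\mathfrak A$ consist of $C$, its boundary, and the facts $D[C]$. Let $\mathfrak B$ consist of the constants outside $C$ and the facts outside $D[C]$. These substructures share only the boundary, and their union is the whole structure. Apply (M1) to each $\varphi_P$ and add the bounds. Extensional facts that do not mention $C$ contribute only the empty set. ∎

### A.2 Proof of Lemma 10

Consider the group that permutes the branches of each region independently. A fact mentions at most $\omega$ branches. Hence the facts over the schema of $\Sigma$ and the constants of $E^m$ fall into at most
$$s=|\mathsf{sch}(\Sigma)|\cdot(1+\omega\,|\mathsf{dom}(E)|)^\omega$$
orbits, whatever the value of $m$. Set $M=\beta^{(\omega+1)s}$.

Suppose that $T$ uses at least $M$ copies of $f\in E[C]$. In particular, $m\ge\omega+1$. For each node, count the distinct copies of $f$ among the leaves of its subtree. Walk from the root to a leaf, always moving to a child with the largest count.

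The count starts at $M$ or more, ends at 1, and falls by a factor of at most $\beta$ per step. It therefore takes at least $(\omega+1)s+1$ values. Pick one node for each value. Some $\omega+2$ of these nodes have labels in the same orbit. Let $v$ be the highest of them and $v'$ the lowest. Their counts differ by at least $\omega+1$.

Let $u$ be the label of $v$, and $\sigma(u)$ that of $v'$, with $\sigma$ in the group. Let $\Lambda$ be the subtree at $v$ with everything strictly below $v'$ removed. It contains at least $\omega+1$ copies of $f$. If $\sigma$ has order $d$, then stacking
$$\Lambda,\ \sigma(\Lambda),\ \dots,\ \sigma^{d-1}(\Lambda)$$
gives a loop at $u$. So the unit of $u$ contains a copy of $f$ in a branch that $u$ does not mention.

Permuting such branches fixes $u$. Hence its unit contains the copy of $f$ in *every* branch that $u$ does not mention, including one of the branches $1,\dots,\omega+1$.

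Each branch is a narrow region of $E^m$. For each $j\le\omega+1$, apply Lemma 9 to the $j$-th branch of $C$ and the labels of $T$ that do not mention it. Keep one label for each resulting intersection. We keep at most $(\omega+1)\rho$ labels, and their units contain a copy of every $f$ as above. By Lemma 4, their projections cover these facts. ∎

### A.3 Proof of Lemma 11

**Unraveling.** The *bag* of a node of a proof tree is the set of constants in its label and in the labels of its children. To unravel a tree $T$, form the pairs $(v,a)$ with $a$ in the bag of $v$. Identify $(v,a)$ with $(v',a)$ whenever $v'$ is a child of $v$ whose label contains $a$. Then replace each constant $a$ in the label of $v$ with the class of $(v,a)$.

The result $T^\circ$ is a proof tree w.r.t. its own support. Forgetting nodes is a homomorphism that maps $T^\circ$ to $T$ and is injective on each bag. The bags of $T^\circ$ form a tree decomposition and have size at most $\omega$. By Lemma 4, unraveling does not decrease the rank of the support.

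**Constants.** Let $\eta$ be the number of extensional facts over a set of $3\omega$ constants, and put
$$\gamma=(\omega+1)\rho+\eta,\qquad L=8\gamma(\beta+1).$$
By exhaustive search followed by unraveling, find $(D,\bar t_0)$ of treewidth below $\omega$ such that $D$ is a support of rank
$$k\ge\max\{4\gamma,\,2\gamma Lq\}.$$
Fix a compatible set $N$ with $|N|=k$ and $\mathsf{cover}(N)=D$.

**The Database $E$.** Take a proof that has all of $N$ among its labels. For each $u\in N$, *mark* one node $v_u$ labeled $u$. Unravel this proof, and call the result the *skeleton*. Let $R(\bar t)$ be its root label.

For $u\in N$, let $A_u$ be a copy of $\mathsf{unit}_D(u)$ in which the constants of $u$ are renamed as at $v_u$, and all other constants are fresh. Let $E_0$ be the union of the support of the skeleton and all the $A_u$. The sets of fresh constants of the $A_u$ are separated narrow regions of $E_0$. Let $M_0$ be their number from Lemma 10, and put
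$$E=E_0^{M_0}.$$
There is a homomorphism $h:E\to D$, factoring through $E_0$, that maps $\bar t$ to $\bar t_0$ and each copy of $A_u$ onto $\mathsf{unit}_D(u)$.

A loop at $u$ uses only database facts from $\mathsf{unit}_D(u)$, so it can be copied into each copy of $A_u$. Inserting such loops into the skeleton shows that $E$ is a support of $(E,\bar t)$.

> **Claim.** If a proof $T'$ over $(E,\bar t)$ has support $E$, then for each $u\in N$ some set of at most $\gamma$ labels of $h(T')$ covers $\mathsf{unit}_D(u)$.

To see this, note that $T'$ uses all $M_0$ copies of each fact of $A_u$ with a fresh constant. Lemma 10 covers these facts with at most $(\omega+1)\rho$ labels of the projection of $T'$ to $E_0$. The other facts of $A_u$ lie over the bag of $v_u$. There are at most $\eta$ of them, and each is itself a label. Lemma 4 transfers this cover to $D$.

**The Regions.** Repeatedly choose a lowest node of the skeleton whose remaining subtree has at least $L$ marked nodes, and delete that subtree. At most $k/L$ nodes are chosen. Let $Z$ be their closure under lowest common ancestors, so $|Z|\le2k/L$.

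Call the connected components of the skeleton minus $Z$ *pieces*. There are at most $\beta|Z|+1$ pieces. Each has fewer than $L$ marked nodes and is adjacent to at most two nodes of $Z$.

For a piece $H$, define:

- $I_H$: the constants of $\bar t$ and of the bags of the adjacent nodes of $Z$. Thus $|I_H|\le3\omega$.
- $E_H$: the labels of the skeleton leaves in $H$, together with all copies of the sets $A_u$ with $v_u\in H$.
- $C_H=\mathsf{dom}(E_H)\setminus I_H$.

The bags containing a given constant form a connected subtree. Hence a constant of $C_H$ occurs only in bags of $H$ and in the copies of $A_u$ attached to $H$. It follows that $E[C_H]\subseteq E_H$, and that the sets $C_H$ are separated regions with boundaries contained in $I_H$.

**Treewidth.** Each copy of $A_u$ has treewidth below $\omega$. Add the bag of $v_u$ to all bags of its decomposition, and attach that decomposition at $v_u$. This decomposes $E$, and hence each $E_H$, with bags of size at most $2\omega$.

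To decompose $E^m$, keep the nodes of $Z$ and the decompositions attached to them, adding $\bar t$ to their bags. Replace each piece $H$ with one node whose bag is $I_H$. Attach to it a decomposition of each copy of $E_H$, with $I_H$ added to all bags. All bags now have size at most $5\omega$. This proves item (1).

**Counting Light Regions.** Let $T$ be a full proof over $(E^m,\bar t)$, and let $\ell$ be the number of regions $C_H$ mentioned by a light fact. We cover $D$ with labels of the single proof $h(\pi(T))$.

Suppose that $E[C_H]$ has no light fact. Lemma 10 covers it with at most $(\omega+1)\rho$ labels of $\pi(T)$. The remaining facts of $E_H$ lie over $I_H$, so there are at most $\eta$ of them, and they are labels of $\pi(T)$. Thus $\gamma$ labels of $h(\pi(T))$ suffice to cover $\mathsf{unit}_D(u)$ for *all* marked nodes $v_u\in H$ together.

At most $|Z|+L\ell$ marked nodes remain. For each of them, the Claim applied to $\pi(T)$ supplies at most $\gamma$ labels. All the chosen labels form a compatible set that covers $\mathsf{cover}(N)=D$. Since $D$ has rank $k$,
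$$k\ \le\ \gamma\big(\beta|Z|+1+|Z|+L\ell\big)\ \le\ \frac k4+\gamma+\gamma L\ell\ \le\ \frac k2+\gamma L\ell.$$
Therefore $\ell\ge k/(2\gamma L)\ge q$. ∎

### A.4 Defining Subsets of Supports for $\mathsf{GLR}$

By induction on the components, we define in MSO that a set $S$ is contained in the support of a proof tree of a fact $u$.

Fix the component $K$ and the parameters of $u$. Consider the directed multigraph on the derivable facts over $K$ with these parameters. Its edges are the instances of recursive rules with derivable bodies, directed from the head to the unique intensional body fact. Apart from the parameters, the constants of such an instance lie in one database fact. As in A.1, we can therefore quantify over sets of edges.

A set $J$ of edges lies on one walk from $u$ to $u'$ iff the following MSO-definable conditions hold:

- $u'$ is reachable from $u$.
- Each edge of $J$ lies on some walk from $u$ to $u'$.
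- Of any two distinct edges of $J$, the end of one reaches the start of the other.

A proof tree of $u$ consists of such a walk, an instance of a non-recursive rule with head $u'$, and proof trees of its body facts $v_1,\dots,v_n$. The facts $v_i$ are extensional or belong to lower components.

The formula quantifies this last rule instance, the set $J$, and sets $S_i$ contained in supports of proof trees of the $v_i$. It states that each fact of $S$ lies in some $S_i$ or in the body of a member of $J$. ∎

## B Unambiguous Proof Trees

We prove the hardness and decidability claims of Theorem 13.

**Definability.** We can compute from $Q$ a number $c_1$ with the following property:

> $(\ddagger)$ Every proof has a set of at most $c_1$ *global* constants such that the other constants of each of its rule instances lie in one database fact.

For guarded queries $c_1=0$ works, by induction on the proof. For $\mathsf{GLR}$, a proof has boundedly many instances of non-recursive rules, and we take their constants. These include the parameters of all the walks described in A.4.

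We next use the compressed DAG characterization of [CLPS24a]. A set $S$ is an unambiguous support iff there is a set $J$ of rule instances such that:

- The heads in $J$ are pairwise distinct, and include $R(\bar t)$ and every intensional body fact of $J$.
- The graph from heads to body facts is acyclic, and all its nodes are reachable from $R(\bar t)$.
- $S\subseteq D$ is the set of extensional body facts of $J$.

Indeed, unfolding $J$ gives an unambiguous proof, and choosing one rule instance per intensional label of an unambiguous proof gives $J$. By $(\ddagger)$, we can quantify first the global constants and then $J$, using names as in A.1. So unambiguous supports are MSO-definable.

**Few Copies Are Used.** Call a set $C$ of constants of $(E,\bar t)$ *sparse* if it avoids $\bar t$, its members are pairwise non-adjacent, and each has at most $4\omega$ neighbors. Regard its members as singleton regions. Let $c_2$ be $c_1$ plus the number of facts over the schema of $\Sigma$ and $4\omega+c_1$ constants. We claim that an unambiguous proof over $E^m$ uses at most $c_2$ copies of each $a\in C$.

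Let $a'$ be a non-global copy of $a$ in the proof, and take a highest node whose bag contains $a'$. The label of this node does not mention $a'$. By $(\ddagger)$, its bag contains only $a'$, neighbors of $a$, and global constants. So the label is a fact over the neighbors of $a$ and the global constants. By unambiguity, the label determines the labels of the children, and hence determines $a'$. The claim follows.

**Large Supports of Bounded Treewidth.** Assume that unambiguous supports have unbounded size, and take an unambiguous proof $T$ with a large support. For each intensional label of its unraveling $T^\circ$, choose one rule instance of $T^\circ$ with that head. Keep those reachable from the root.

The resulting graph is acyclic, since it maps to the acyclic graph on the labels of $T$. In $T$, equally labeled nodes have equally labeled children. By induction from the root, every label of $T$ is therefore the image of a kept label. We obtain an unambiguous support $E$ with $|E|\ge|\mathsf{support}(T)|$ and treewidth below $\omega$.

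The graph of $E$ has average degree below $2\omega$, so at least half of its constants have at most $4\omega$ neighbors. If $E$ is large enough, a greedy choice gives a sparse set $C$ of any prescribed size $q$.

**Selectors.** Full unambiguous proofs over the databases $E^m$ exist, and use at most $c_2|E|$ facts. Choose one whose support $G$ has maximum size. For each $a\in C$, choose a copy $a'$ that occurs in $G$, and a fact $g_a\in G$ that mentions it. The chosen copies form a sparse set of $G$; take them as its regions.

Each $G^m$ embeds into some $E^{m'}$. A full unambiguous proof over $G^m$ that used two copies of some $g_a$ would have more than $|G|$ facts in its support, contradicting the choice of $G$. So $G$ satisfies Definition 6 with unambiguous proofs in place of arbitrary ones. Since $G$ embeds into $E^{c_2}$, its treewidth is below $c_2\omega$.

**Completing the Proof.** For a sparse set, the claim above shows that condition (2) of Definition 6 needs checking only for $m=c_2$. By (M2), being such a selector is therefore MSO-definable. Models of treewidth below $c_2\omega$ with arbitrarily many designated facts exist iff unambiguous supports have unbounded size. We have just proved one direction, and the other holds because $G$ is itself an unambiguous support.

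By (M3), this condition is decidable, and when it holds we can build $q$-selectors in time polynomial in $q$. The proof of Lemma 7 applies unchanged, because injective renaming preserves unambiguity. It gives a polynomial-time reduction from Exact Cover by 3-Sets. ∎
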